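\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}\newcommand{\tr}{\operatorname{tr}}

\title{Stable noise in Gaussian-process surrogates:\\
efficiency of the exact marginal likelihood\\ in every dimension and at every smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns maximum marginal likelihood for a Gaussian process observed on a fixed domain with symmetric $\alpha$-stable noise, $\alpha<2$. Upadhye and Mani (2026) proved that a Laplace approximation estimates the tail index as well as if the regression function were known. Their theorem needs one input, the Mat\'ern-$5/2$ kernel, compact hyperparameter sets and H\"older smoothness above $3/2$, and they left open the exact likelihood and the case of several inputs. We prove that the exact profile log-likelihood ratio of the noise parameters agrees with that of the unobserved noise, up to a polynomially small error, wherever either is not very negative. This holds in every dimension $d$ and for Mat\'ern sample paths of every smoothness $\nu>0$, with the smoothness, the range, the anisotropy and an unrestricted amplitude all estimated. Efficiency of the maximum-likelihood estimate and Wilks' theorem follow. The same conclusions hold for every fixed regression function of H\"older smoothness above $d/2$, and on arbitrary designs for a Gaussian process with any known H\"older kernel.
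\end{abstract}

\section{Introduction}
A Gaussian-process (GP) surrogate can be given heavy tails through one random scale shared by the whole process, or through a separate scale for each observation. \citet{UM2026}, henceforth UM, showed that a single realization cannot reveal the first kind of tail but does reveal the second. For symmetric $\alpha$-stable (S$\alpha$S) noise, their Theorems~7 and~8 state that the maximizer of the Laplace marginal likelihood, evaluated at the global posterior mode, attains the efficiency bound of the model in which the regression function $f$ is known. The input is scalar, the kernel is Mat\'ern-$5/2$ with hyperparameters in a compact set, and $f\in C^\beta$ with $\beta>3/2$. Their first open problem asks about the marginal likelihood itself, which they compute by importance sampling, about larger hyperparameter sets, and about inputs in $\R^d$.

There is an obstacle to extending their argument. It reconstructs $f$ with root-mean-square error $o(n^{-1/4})$ and then neglects the square of that error. The rate for a Mat\'ern path of smoothness $\nu$ is $n^{-\nu/(2\nu+d)}$, so this approach stops at $\nu=d/2$. For the Mat\'ern-$5/2$ kernel it stops at five inputs. In this article, we show that the exact marginal likelihood has no such threshold.

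For Gaussian noise the corresponding parameter is the nugget, and the likelihood is explicit. Its fixed-domain theory was developed by \citet{Chen2000} and \citet{Tang2021}. \citet{Castruccio2026} proves efficiency for a wide class of stationary fields in every dimension, by arguments that use the Gaussian form of the noise. For a fixed regression function and Gaussian errors, \citet{deJonge2013} prove a Bernstein--von Mises theorem for the error standard deviation when the posterior of $f$ contracts fast enough; \citet{Castillo2012} gives a general semiparametric theorem for GP priors. With stable noise the marginal likelihood has no closed form and the posterior is not log-concave. We know of no published efficiency result for its maximizer.

Several of our tools are borrowed. The use of symmetry to cancel first-order errors in $f$ is from UM, and cross-fitting is as in \citet{Chernozhukov2018}. The combination of tests with a change of measure is standard in Bayesian nonparametrics \citep{Ghosal2017}. One of our tests uses orthogonality of higher order \citep[see][]{Bonhomme2024}, and our split of the inputs follows the analysis of column sampling for kernel matrices \citep{Bach2013}. The idea of converting a location model into a Gaussian one by a nearly positive signed kernel is due to \citet{Lou2024}, who treat Laplace, Erlang and uniform noise. Our contributions are these.
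\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item For Mat\'ern paths with any $\nu>0$ and any $d$, the exact profile likelihood of the noise parameters is asymptotically the known-$f$ likelihood (Theorem~\ref{thm:main}). Its maximizer is efficient for almost every path (Corollary~\ref{cor:eff}).
\item The same holds for every fixed $f\in C^\beta$ with $\beta>d/2$ when the amplitude is free (Proposition~\ref{prop:fixed}). For one input the required smoothness is thus $1/2$ in place of $3/2$.
\item A version for general kernels needs neither stationarity nor a condition on the spacing of the inputs (Theorem~\ref{thm:gen}). It rests on a conversion of stable noise into Gaussian noise (Lemma~\ref{lem:gauss}).
\item With heavy tails in both the process and the noise, the noise index is still estimated efficiently, while no test of the process-level law beats guessing in the worst case (Corollary~\ref{cor:both}).
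\end{enumerate}

Section~\ref{sec:setup} defines the model. Section~\ref{sec:main} gives the main results and explains the method, Section~\ref{sec:both} treats tails at both levels, and Section~\ref{sec:disc} lists what remains open. The longer proofs are in the Supplementary Material, which follows the references.

\section{The model and its profile likelihood}\label{sec:setup}
In this section, we define the likelihood and the property that we shall prove for it. The inputs $x_1,\dots,x_n\in[0,1]^d$ are non-random and may change with $n$. For $\theta=(\alpha,\log\sigma)$ let $p_\theta$ be the density with characteristic function $\exp(-|\sigma t|^\alpha)$, and put $\ell_\theta=\log p_\theta$ and $s_\theta=\nabla_\theta\ell_\theta$. We observe
\[
y_i=f(x_i)+\varepsilon_i,\qquad \varepsilon_i\stackrel{iid}{\sim}p_{\theta_0},
\]
with the noise independent of $f$. The point $\theta_0$ is interior to a compact rectangle $\Theta\subset(0,2)\times\R$, and $\mathcal I$ is the Fisher information of $p_\theta$ at $\theta_0$. We also write $f$ for the vector with entries $f_i=f(x_i)$.

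For a positive semi-definite matrix $K$, the exact log marginal likelihood is
\[
L_n(\theta,K)=\log\int\prod_{i=1}^np_\theta(y_i-g_i)\,N_n(0,K)(dg).
\]
Given a non-random set $\K_n$ of candidate matrices, define
\[
\Lambda_n(\theta)=\sup_{K\in\K_n}L_n(\theta,K)-\sup_{K\in\K_n}L_n(\theta_0,K),\qquad
\Lambda_n^0(\theta)=\sum_{i=1}^n(\ell_\theta-\ell_{\theta_0})(\varepsilon_i).
\]
The first is the profile log-likelihood ratio. The second is the ratio that would be available if $f$ were known.

\paragraph{The oracle property.} We say that the oracle property holds if there is $c>0$ such that, for all large $n$, with probability at least $1-\exp(-n^c)$,
\begin{equation}\label{eq:oracle}
\sup_{\theta\in\Theta}\big|\max\{\Lambda_n(\theta),-n^c\}-\max\{\Lambda_n^0(\theta),-n^c\}\big|\le n^{-c}.
\end{equation}

\paragraph{Mat\'ern matrices.} These have entries $K_{ij}=\int\exp\{\mathrm i\omega^\top(x_i-x_j)\}S(\omega)\,d\omega$, where
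\[
S(\omega)=m\,(a+\omega^\top M\omega)^{-\nu-d/2}.
\]
Here $m,a,\nu>0$, and $M$ is positive definite with trace one. We call $m$ the \emph{amplitude} and $(a,M,\nu)$ the \emph{shape}. Isotropic kernels and kernels with one length-scale per coordinate are special cases.

\section{Observation-level tails: the profile likelihood is that of the noise}\label{sec:main}
In this section, we state the oracle property, first for Mat\'ern kernels and then for general ones.

\emph{Assumptions.}
\begin{enumerate}[leftmargin=3.2em]
\item[(A1)] The fill distance $h_n=\sup_{x\in[0,1]^d}\min_i\|x-x_i\|$ is at most $n^{-1/d+o(1)}$.
\item[(A2)] $\K_n$ is any set of Mat\'ern matrices with shapes in a fixed compact set $\mathcal S$. No bound is placed on the amplitudes.
\item[(A3)] $f$ is a centered Mat\'ern process with fixed parameters and shape in $\mathcal S$. Its covariance matrix $K_0$ belongs to $\K_n$ for large $n$.
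\item[(A3$'$)] $f$ is a fixed bounded function. For some $\gamma>0$ and all large $n$ there is $K_*\in\K_n$ with
\[
\log|I+K_*|+f^\top(I+K_*)^{-1}f\le n^{1/2-\gamma}.
\]
\end{enumerate}
Grids and stratified designs satisfy (A1). So does almost every iid design from a density bounded away from zero.

\begin{theorem}[Oracle property of the exact likelihood]\label{thm:main}
Assume \textup{(A1)}, \textup{(A2)} and one of \textup{(A3)} and \textup{(A3$'$)}. Then the oracle property~\eqref{eq:oracle} holds.
\end{theorem}

The proof is in Section~\ref{s:main}. Assumption (A3) imposes no relation between $\nu$ and $d$. Assumption (A3$'$) covers the following cases.

\begin{proposition}[Fixed regression functions]\label{prop:fixed}
Let $f\in C^\beta[0,1]^d$, and fix one shape, with smoothness $\nu$. Then \textup{(A3$'$)} holds if either
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\beta>d/2$, and $\K_n$ contains this shape with every amplitude; or
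\item $\nu>d/2$, $\beta>(2\nu+d)/4$, and $\K_n$ contains this shape with one fixed amplitude.
\end{enumerate}
\end{proposition}
For $d=1$ and $\nu=5/2$, case (ii) is exactly the condition $\beta>3/2$ of UM. Case (i) lowers it to $\beta>1/2$ for the same kernel.

\begin{corollary}[Efficiency and likelihood-ratio inference]\label{cor:eff}
Suppose that the oracle property holds and that $\Lambda_n(\hat\theta)\ge\sup_\Theta\Lambda_n-o_p(1)$. Then
\[
\sqrt n(\hat\theta-\theta_0)=\mathcal I^{-1}\frac1{\sqrt n}\sum_{i=1}^ns_{\theta_0}(\varepsilon_i)+o_p(1)\Rightarrow N(0,\mathcal I^{-1}),
\]
and $2\{\sup_\Theta\Lambda_n-\sup_{\theta\in\Theta:\,\alpha=\alpha_0}\Lambda_n\}\Rightarrow\chi^2_1$. If $\hat\theta$ is an exact maximizer, these statements also hold conditionally on $f$, for almost every path.
\end{corollary}
\begin{proof}
Both suprema are non-negative, for $\Lambda_n$ and for $\Lambda_n^0$. By~\eqref{eq:oracle} they change by $o_p(1)$ when $\Lambda_n$ is replaced by $\Lambda_n^0$, and $\hat\theta$ maximizes $\Lambda_n^0$ up to $o_p(1)$. The claims are therefore those of the regular iid stable model; see \citet{DuMouchel1973} and \citet[Theorem~5.23 and Ch.~16]{vdV1998}. The failure probabilities in~\eqref{eq:oracle} are summable, so the conditional failure probabilities given $f$ tend to zero almost surely. Finally, $\Lambda_n^0$ is independent of $f$.
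\end{proof}
No regular estimator has a smaller asymptotic variance, since $\mathcal I^{-1}$ is the bound even when $f$ is observed.

\subsection{General kernels and designs}
Let $f$ be a centered GP with covariance matrix $K_0\in\K_n$. For $K\in\K_n$ put
\[
E_K=(I+K+K_0)^{-1/2}(K-K_0)(I+K+K_0)^{-1/2}.
\]
Write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. The next assumptions are required for some $\gamma>0$ and $C<\infty$, and for all large $n$.
\begin{enumerate}[leftmargin=3.2em]
\item[(B1)] $\K_n$ has an $n^{-3}$-net, in the entrywise maximum norm, with $\exp(n^{o(1)})$ elements.
\item[(B2)] Every $K\in\K_n$ satisfies $K_{ii}\le C$ and $K_{ii}+K_{jj}-2K_{ij}\le C\|x_i-x_j\|^\gamma$.
\item[(B3)] Every $K\in\K_n$ with $\|E_K\|_F\le n^\gamma$ satisfies $\|E_K\|_1\le n^{1/2-\gamma}$.
\end{enumerate}
Assumption (B3) excludes perturbations such as $K=K_0+n^{-1/2}I$. These would in effect add a Gaussian component to the noise model.

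\begin{theorem}[General kernels]\label{thm:gen}
Under \textup{(B1)--(B3)} the oracle property holds, for any inputs in $[0,1]^d$.
\end{theorem}
If the kernel is known, then $\K_n=\{K_0\}$ and (B1) and (B3) are trivial. So the theorem covers every H\"older continuous kernel on every design. For estimated Mat\'ern kernels we have the following.

\begin{proposition}[Mat\'ern kernels cannot imitate a nugget]\label{prop:nugget}
Assume \textup{(A2)} and \textup{(A3)}. Then \textup{(B3)} holds if either \textup{(i)} the design satisfies \textup{(A1)}, or \textup{(ii)} the amplitudes are bounded and every shape in $\mathcal S$ has $\nu>d/4$.
\end{proposition}
In case (ii), (B1) and (B2) hold as well, so no assumption on the design is needed.

\subsection{Why no smoothness threshold appears: reduction to Gaussian noise}
When $f$ is rough, the score evaluated at fitted residuals can have a bias much larger than $\sqrt n$. We show that this bias is deterministic up to $o(\sqrt n)$. For that we need a pilot estimate of $f$ whose error is Gaussian, and the next lemma provides one.

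\begin{lemma}[From stable to Gaussian noise]\label{lem:gauss}
Let $\varepsilon\sim p_{\theta_0}$. For every large integer $q$ there is a Markov kernel on $\R$ with the following property. For all $|t|\le q/2$, its output from the input $t+\varepsilon$ is within $2^{-q}$ of $N(t,q^6)$ in total variation.
\end{lemma}
\begin{proof}
Let $\chi$ be the characteristic function of $\varepsilon$, and put $C_0=1/\chi(1)$. For $1\le k\le q$ write $\sin^k(t/q)=\sum_{|j|\le k}a_{kj}\exp(\mathrm ijt/q)$, where $\sum_j|a_{kj}|=1$. The real function $b_k(y)=\sum_ja_{kj}\exp(\mathrm ijy/q)/\chi(j/q)$ satisfies
\[
|b_k|\le C_0,\qquad \E\,b_k(t+\varepsilon)=\sin^k(t/q).
\]
Let $\tau=q^6$, and let $\varphi_\tau$ be the $N(0,\tau)$ density. For $|w|\le1$ expand
\[
\frac{\varphi_\tau(z-q\arcsin w)}{\varphi_\tau(z)}
=\exp\Big\{\frac{zq\arcsin w}{\tau}-\frac{q^2\arcsin^2w}{2\tau}\Big\}=1+\sum_{k\ge1}c_k(z)w^k .
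\]
The Taylor coefficients of $\arcsin$ are non-negative and sum to $\pi/2$. Hence
\[
1+\sum_{k\ge1}|c_k(z)|\le\Psi(z):=\exp\{2q|z|/\tau+2q^2/\tau\}.
\]
For large $q$ we have $\Psi\le1+1/C_0$ on $|z|\le q^4$, and $\int_{|z|>q^4}\varphi_\tau\Psi\le e^{-q}$. Integrating the expansion against $\varphi_\tau$ gives one for every $w$, so $\int\varphi_\tau c_k=0$ for all $k\ge1$. Therefore
\[
\kappa(z\mid y)=\varphi_\tau(z)\,\mathbf 1\{|z|\le q^4\}\Big\{1+\sum_{k=1}^qc_k(z)b_k(y)\Big\}
\]
is non-negative, and its integral in $z$ is within $C_0e^{-q}$ of one. For $|t|\le q/2$ put $w=\sin(t/q)$, so that $|w|\le\frac12$ and $t=q\arcsin w$. Then
\[
\int|\E\,\kappa(z\mid t+\varepsilon)-\varphi_\tau(z-t)|\,dz\le2^{-q}+e^{-q}.
\]
After $\kappa$ is normalized, the total-variation error is at most $\frac12\{2^{-q}+(1+C_0)e^{-q}\}\le2^{-q}$.
\end{proof}

\emph{Outline of the proof of Theorem~\ref{thm:gen}.} Two tests remove all $(\theta,K)$ for which $\sqrt n\|\theta-\theta_0\|$ or $\|E_K\|_F$ is large. We then apply Lemma~\ref{lem:gauss} to one part of the data and predict $f$ linearly on the other part. The prediction error is Gaussian, up to a negligible total-variation error. Its covariance $\Gamma$ has trace at most $n^{1-c}$, and its operator norm is at most an arbitrarily small power of $n$. By symmetry of the noise, the score at the residuals differs from the true score by a constant plus a fluctuation of order $\{(1+\|\Gamma\|)\tr\Gamma\}^{1/2}=o(\sqrt n)$. By (B3), the same constant serves under $K$ and under $K_0$. So one statistic approximates the complete-data score under the truth and under the fitted model. A change of measure carries this approximation to the posterior, and hence to the marginal likelihood. The randomization and the split occur only in the proof (Section~\ref{s:gen}).

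\begin{remark}[Scope]
The theorems concern the exact likelihood. Corollary~\ref{cor:eff} extends to a Monte Carlo version whose error in $L_n$ is $o_p(1)$ uniformly over the search set, but we do not bound the number of draws that this takes. We make no claim about the Laplace approximation beyond the cases treated by UM. As in their work, $\alpha_0=2$ is excluded. The exponent $c$ in~\eqref{eq:oracle} is small and has not been optimized.
\end{remark}

\section{Consequences for tails at both levels}\label{sec:both}
In this section, we combine a heavy-tailed process with independent stable noise. Let $f=\sqrt{mV}f_0$, where $f_0$ is a centered Mat\'ern process with amplitude one and shape in $\mathcal S$, and $V\sim F$ is an independent positive variable. Student-$t$ and sub-Gaussian stable processes have this form. Let $\K_n$ contain all shapes in $\mathcal S$ with all amplitudes.

\begin{corollary}[Two levels]\label{cor:both}
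\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Maximizing the marginal likelihood over all mixing laws $F$, as well as over $\K_n$, gives the same profile $\Lambda_n$.
\item Under \textup{(A1)}, the two limits in Corollary~\ref{cor:eff} hold whatever the true $F$.
\item For every $n$ and any two laws $F_1,F_2$, the two error probabilities of any test between them, each maximized over $m>0$, sum to at least one.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), $\int\exp\{L_n(\theta,vK)\}\,F(dv)\le\sup_v\exp\{L_n(\theta,vK)\}$, and degenerate laws are allowed. For (ii), apply Theorem~\ref{thm:main} conditionally on $V$ and use bounded convergence. For (iii), draw $\log m\sim N(0,T^2)$. Under either $F_j$, the law of $\log(mV)$ is within $\E\min(1,|\log V|/T)$ of $N(0,T^2)$ in total variation, and this bound vanishes as $T\to\infty$. The data depend on $(m,V)$ only through $mV$. So the two averaged error probabilities sum to at least $1-o(1)$.
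\end{proof}
Parts (i) and (iii) adapt the arguments for Theorem~2 and Proposition~1 of UM. Part (iii) sharpens their failure of consistency to a statement at each sample size.

\section{Concluding remarks}\label{sec:disc}
We have shown that, for likelihood inference on stable noise, integrating out a Mat\'ern signal is asymptotically as good as observing it. This remains true when the signal is so rough, or the dimension so high, that it can be recovered only at a very slow polynomial rate.

\paragraph{Open problems.}
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item Whether $d/2$ is the exact threshold for the marginal-likelihood estimate when $f$ is a fixed H\"older function.
\item Whether a computationally cheap approximation keeps the oracle property when $\nu\le d/2$.
\item Inputs chosen adaptively, as in Bayesian optimization, and the boundary case $\alpha_0=2$.
\end{enumerate}

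\clearpage
\setcounter{section}{0}\setcounter{lemma}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplementary Material\end{center}

\section{Reduction to a one-sided inequality}\label{s:pre}
In this section, we reduce the oracle property to an inequality at finitely many parameter values.

Throughout, $n$ is large and the constants $c,C>0$ may change from line to line. Put $u=\lceil n^\eta\rceil$, where $\eta>0$ is small and is chosen after all other exponents. An event is \emph{likely} if its complement has probability at most $\exp(-n^c)$. An intersection of $\exp(n^{o(1)})$ events that are likely with a common $c$ is likely, and we use this for all unions over nets.

Besides the inequalities of Hoeffding and Bernstein, we use Gaussian concentration. If $Z\sim N(0,\Gamma)$ and $H$ is $1$-Lipschitz, then $H(Z)-\E H(Z)>(2x\|\Gamma\|)^{1/2}$ has probability at most $e^{-x}$. In particular, so does $\|Z\|>(\tr\Gamma)^{1/2}+(2x\|\Gamma\|)^{1/2}$. We also use Ky Fan's inequality: if $P^\perp$ projects onto the orthogonal complement of a $k$-dimensional space, then the eigenvalues of $K\succeq0$ after the $k$ largest sum to at most $\tr(P^\perp K)$.

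\emph{The stable density.} By Proposition~4 and Lemmas~S1--S2 of UM, $p_\theta(r)$ is smooth, positive and even in $r$. Moreover $\E s_{\theta_0}(\varepsilon_1)=0$, $\E\,\partial_\theta s_{\theta_0}(\varepsilon_1)=-\mathcal I$, and $\mathcal I$ is nonsingular. For $j\ge1$ and every multi-index $k$, uniformly on $\Theta\times\R$,
\begin{equation}\label{eq:reg}
\begin{gathered}
|\partial_r^j\partial_\theta^k\ell_\theta(r)|\le C(1+|r|)^{-j},\qquad |\partial_\theta^k\ell_\theta(r)|\le C\{1+\log(1+|r|)\},\\
|\ell_\theta(r)+(1+\alpha)\log(1+|r|)|\le C.
\end{gathered}
\end{equation}
In particular $\log(1+|\varepsilon_1|)$ has an exponential moment, and $\sum_i\log(1+|\varepsilon_i|)\le Cn$ is likely. Taylor expansion at $\theta_0$ gives, for $\theta$ near $\theta_0$,
\begin{equation}\label{eq:div}
\int\sqrt{p_\theta p_{\theta_0}}\le\exp(-c\|\theta-\theta_0\|^2),\qquad \int p_\theta^2/p_{\theta_0}\le1+C\|\theta-\theta_0\|^2 .
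\end{equation}
The first bound extends to all of $\Theta$ by identifiability and compactness.

Let $\Theta_n$ be an $n^{-3}$-net of $\Theta$ that contains $\theta_0$ and has $O(n^6)$ points. Put
\[
B=\{\theta\in\Theta_n:\|\theta-\theta_0\|\le u/\sqrt n\}.
\]
By~\eqref{eq:div} and Markov's inequality for $\exp(\Lambda_n^0/2)$, it is likely that
\begin{equation}\label{eq:quad}
\Lambda_n^0(\theta)\le u-cn\|\theta-\theta_0\|^2\qquad(\theta\in\Theta_n).
\end{equation}
Let $\K_n^*\subset\K_n$ be a finite $n^{-3}$-net. Call $(\theta,K)\in\Theta_n\times\K_n^*$ \emph{competitive} if
\[
L_n(\theta,K)\ge\max_{K'\in\K_n^*}L_n(\theta_0,K')-u.
\]

\begin{lemma}[Reduction]\label{lem:red}
Suppose it is likely that $\max_{\K_n^*}L_n(\theta_0,\cdot)\ge-n^2$ and that every competitive pair satisfies
\begin{equation}\label{eq:goal}
\theta\in B,\qquad L_n(\theta',K)-L_n(\theta,K)\ge\Lambda_n^0(\theta')-\Lambda_n^0(\theta)-n^{-c}\quad\text{for all }\theta'\in B.
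\end{equation}
Then the oracle property holds.
\end{lemma}
\begin{proof}
Let $G(g)=\prod_ip_\theta(y_i-g_i)$. By~\eqref{eq:reg}, $|\partial_i\partial_jG|\le CG$. Along the segment from $K$ to $K'$, the Gaussian mean of $G$ has derivative $\frac12\sum_{i,j}(K'-K)_{ij}\E\,\partial_i\partial_jG$. Hence $|L_n(\theta,K)-L_n(\theta,K')|\le C\sum_{i,j}|K_{ij}-K'_{ij}|$. Replacing $\K_n$ by $\K_n^*$ thus changes $\Lambda_n$ by $O(1/n)$, and we make this replacement.

By~\eqref{eq:reg} there is $C_1$ with $C_1-\ell_\theta\ge1$ and $\|s_\theta\|\le C(C_1-\ell_\theta)$. The gradient $\nabla_\theta L_n$ is the posterior mean of $\sum_is_\theta(y_i-g_i)$. By Jensen's inequality, the posterior mean of $\log G$ is at least $L_n$. So $\|\nabla_\theta L_n\|\le C(C_1n-L_n)$, and $\log(C_1n-L_n)$ is $C$-Lipschitz in $\theta$ for every $K$. On the event in the hypothesis, $\max(\Lambda_n,-u)$ is therefore $Cn^2$-Lipschitz. The same is likely for $\Lambda_n^0$, which is the case $y=\varepsilon$, $K=0$. It thus suffices to compare the two truncated functions on $\Theta_n$.

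Apply~\eqref{eq:goal} to $\theta_0$ and its maximizing $K$. This gives $\Lambda_n\ge\Lambda_n^0-n^{-c}$ on $B$. Outside $B$ we have $\Lambda_n^0<-u$ by~\eqref{eq:quad}. Conversely, if $\Lambda_n(\theta)\ge-u$, then $\theta$ and its maximizing $K$ form a competitive pair. Taking $\theta'=\theta_0$ in~\eqref{eq:goal} gives
\[
\Lambda_n(\theta)\le L_n(\theta,K)-L_n(\theta_0,K)\le\Lambda_n^0(\theta)+n^{-c}.
\]
So the functions truncated at $-u$ differ by at most $n^{-c}+O(1/n)$ on $\Theta$. This implies~\eqref{eq:oracle} with a smaller $c$.
\end{proof}

Let $P_{\theta,K}$ be the joint law of $g\sim N_n(0,K)$, of $y=g+e$ with independent $e_i\sim p_\theta$, and of independent uniform variables $U=(U_1,\dots,U_n)$. Let $\Pi_{\theta,K}$ be the conditional law given $(y,U)$. We adjoin $U$ to the true experiment too, and write $p^*$ for the true density of $y$.

\begin{lemma}[Change of measure]\label{lem:com}
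For any $\lambda\in\R$ and any event $\mathcal E$ concerning $(g,y,U)$,
\[
\E\big[\mathbf 1\{L_n(\theta,K)\ge\log p^*(y)-\lambda\}\,\Pi_{\theta,K}(\mathcal E)\big]\le e^\lambda P_{\theta,K}(\mathcal E).
\]
Also, if $\sum_i(\ell_{\theta'}-\ell_\theta)(y_i-g_i)\ge a$ with $\Pi_{\theta,K}$-probability at least $1-1/n$, then $L_n(\theta',K)-L_n(\theta,K)\ge a-2/n$.
\end{lemma}
\begin{proof}
On the indicated event, $p^*$ is at most $e^\lambda$ times the density of $y$ under $P_{\theta,K}$. For the second claim, $\exp\{L_n(\theta',K)-L_n(\theta,K)\}$ is the posterior mean of the exponential of the sum.
\end{proof}
If $\mathcal E$ concerns only $(y,U)$, then $\Pi_{\theta,K}(\mathcal E)$ is its indicator. In that case the lemma turns a test into a bound on the probability of being competitive.

\section{General kernels: proof of Theorem~\ref{thm:gen}}\label{s:gen}
In this section, we verify~\eqref{eq:goal} for each pair in the net. For later use we allow the constant in (B2) to be $u^b$, where $b$ is a positive integer that does not depend on $\eta$. We may assume $\gamma\le1$, and we put $\zeta=\gamma/(4d)$.

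Include $K_0$ in $\K_n^*$. Since $\log p^*=L_n(\theta_0,K_0)$, Lemma~\ref{lem:com} applies to competitive pairs with $\lambda=u$. It is likely that $\max_i|f_i|\le n$. By Jensen's inequality and~\eqref{eq:reg}, it is then likely that
\begin{equation}\label{eq:low}
L_n(\theta_0,K_0)\ge\int\sum_i\ell_{\theta_0}(y_i-g_i)\,N_n(0,K_0)(dg)\ge-Cn\log n.
\end{equation}

\emph{Step 1: competitive pairs have $\theta\in B$.} Divide $[0,1]^d$ into at most $n/2$ cubes of side $O(n^{-1/d})$, and pair the inputs within each cube. This gives at least $n/4$ disjoint pairs $(i,i')$. By (B2), under any $K\in\K_n$ all differences $\Delta=g_i-g_{i'}$ satisfy $|\Delta|\le n^{-\zeta}$, except with probability $\exp(-u^2)$.

Fix an integer $k$ with $2k\zeta\ge1$. Let $\mathcal P\subset L_2[0,1]$ be the space of even polynomials of degree less than $2k$, and put
\[
r_\theta(t)=\exp\{2(\sigma_0t)^{\alpha_0}-2(\sigma t)^\alpha\}-1,\qquad 0\le t\le1 .
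\]
The map $\theta\mapsto r_\theta$ is continuously differentiable in the supremum norm. For $\theta\ne\theta_0$, the function $r_\theta$ vanishes at $0$ but is not $O(t^2)$ there, because $\alpha,\alpha_0<2$. So $r_\theta\notin\mathcal P$. The same reasoning applies to each directional derivative at $\theta_0$, which is $-2(\sigma_0t)^{\alpha_0}\{v_1\log(\sigma_0t)+v_2\alpha_0\}$ with $v\ne0$. By compactness, $\operatorname{dist}(r_\theta,\mathcal P)\ge c_1\|\theta-\theta_0\|$ on $\Theta$.

Fix $\theta\in\Theta_n\setminus B$ and put $\delta=\|\theta-\theta_0\|$. Choose a unit vector $w\perp\mathcal P$ with $\langle w,r_\theta\rangle\ge c_1\delta$, and define the bounded function
\[
G(v)=\int_0^1w(t)\exp\{2(\sigma_0t)^{\alpha_0}\}\cos(tv)\,dt.
\]
Given $g$, with noise parameter $\theta'$, the mean of $G(y_i-y_{i'})$ is
\[
\int_0^1w(t)\{1+r_{\theta'}(t)\}\cos(t\Delta)\,dt=\langle w,r_{\theta'}\rangle+O(|\Delta|^{2k})+O(\|\theta'-\theta_0\|\Delta^2).
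\]
Let $\mathcal A$ be the event that the average of $G(y_i-y_{i'})$ over the pairs is at most $c_1\delta/2$. Since $n\delta^2\ge u^2$, Hoeffding's inequality given $g$ bounds both $P_{\theta_0,K_0}(\mathcal A^c)$ and $P_{\theta,K}(\mathcal A)$ by $2\exp(-cu^2)$. By Lemma~\ref{lem:com}, it is likely that $(\theta,K)$ is not competitive.

From now on $\theta\in B$. The Cauchy--Schwarz inequality and~\eqref{eq:div} give $P_{\theta,K}(\mathcal E)^2\le\exp(Cu^2)P_{\theta_0,K}(\mathcal E)$ for every event. Hence
\begin{equation}\label{eq:tilt}
P_{\theta_0,K}(\mathcal E)\le C\exp(-u^4)\quad\Longrightarrow\quad P_{\theta,K}(\mathcal E)\le\exp(-u^3).
\end{equation}

\emph{Step 2: competitive pairs have $\|E_K\|_1\le n^{1/2-\gamma}$.} Put $q=u^{b+5}$ and $\tau=q^6$. Apply the kernel of Lemma~\ref{lem:gauss} to $y_i$, using $U_i$, and call the output $z_i$. Let $\xi\sim N_n(0,I)$ be independent of $g$. Under $P_{\theta_0,K}$, the total-variation distance between the laws of $(g,z)$ and $(g,g+\sqrt\tau\xi)$ is at most
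\begin{equation}\label{eq:tv}
n2^{-q}+2n\exp\{-q^2/(8u^b)\}\le\exp(-u^4).
\end{equation}
Write $\bar K=K+K_0$ and $F=(2\tau I+\bar K)^{-1/2}(K-K_0)(2\tau I+\bar K)^{-1/2}$. The Hellinger affinity of $N_n(0,K+\tau I)$ and $N_n(0,K_0+\tau I)$ is
\[
|I-F^2|^{1/4}\le\exp(-\|F\|_F^2/4),
\]
and $\|E_K\|_F\le2\tau\|F\|_F$. If $\|E_K\|_F>n^\gamma$, the affinity is at most $\exp(-u^4)$. The Gaussian likelihood-ratio test applied to $z$ then separates $P_{\theta_0,K_0}$ from $P_{\theta_0,K}$ with total error at most $3\exp(-u^4)$. By~\eqref{eq:tilt} and Lemma~\ref{lem:com}, it is likely that $(\theta,K)$ is not competitive. By (B3), we may now assume $\|E_K\|_1\le n^{1/2-\gamma}$.

\emph{Step 3: a linear pilot.} Put $X=\bar K^{1/2}$ and $Y=\{\bar K(2\tau I+\bar K)^{-1}\}^{1/2}$. Apply Ky Fan's inequality and (B2) to the space of vectors that are constant on each of about $\sqrt n$ equal cubes. This gives
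\[
\tr Y^2\le\sqrt n+Cu^bn^{1-2\zeta}\le n^{1-\zeta}.
\]
We use the following bound \citep[Theorem~4.1]{Tropp2012}: for symmetric $n\times n$ matrices $A_i$ and independent random signs, $\|\sum_i\pm A_i\|\ge t$ has probability at most $2n\exp\{-t^2/(2\|\sum_iA_i^2\|)\}$. Take $A_i=Y_iY_i^\top$, where $Y_i$ is the $i$th column of $Y$. Since $\|Y\|\le1$ and $\|Y_i\|^2\le\bar K_{ii}/(2\tau)\le1/u$, we have $\|\sum_iA_i^2\|\le1/u$. So there is a diagonal matrix $D$ of signs with $\|YDY\|\le\frac12$. Fix it.

Let $P$ be either of the coordinate projections $(I\pm D)/2$, and define
\[
W=(I+\tau^{-1}XPX)^{-1},\qquad\Sigma=XWX,\qquad A=\tau^{-1}\Sigma P,\qquad R=I-A.
\]
With $H=I+\bar K/(2\tau)$ we have $W^{-1}=H^{1/2}(I\pm YDY)H^{1/2}\succeq H/2$. Hence $\Sigma\preceq4\tau Y^2$, and
\begin{equation}\label{eq:Sig}
\|\Sigma\|\le4\tau,\qquad\tr\Sigma\le4\tau n^{1-\zeta},\qquad\|R\|\le5.
\end{equation}
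Since $RX=XW$ and $\tau AA^\top=XW(W^{-1}-I)WX$, we have $R\bar KR^\top+\tau AA^\top=\Sigma$. So
\[
\Gamma(K'):=RK'R^\top+\tau AA^\top\preceq\Sigma\qquad\text{for }K'\in\{K,K_0\}.
\]
Moreover $\|R(I+\bar K)R^\top\|\le25+4\tau$, which gives
\begin{equation}\label{eq:bias}
\|\Gamma(K)-\Gamma(K_0)\|_1\le(25+4\tau)\|E_K\|_1\le C\tau n^{1/2-\gamma}.
\end{equation}

\emph{Step 4: the score is nearly observable.} We construct a statistic $T=T(y,U)\in\R^2$ such that, for both $K'=K$ and $K'=K_0$,
\begin{equation}\label{eq:T}
P_{\theta_0,K'}\Big\{\Big\|T-\sum_is_{\theta_0}(e_i)\Big\|>n^{1/2-\zeta/3}\Big\}\le C\exp(-u^4).
\end{equation}
Let $s$ be one component of $s_{\theta_0}$, and put $\bar s(t)=\E\,s(\varepsilon_1+t)$. This function is even, vanishes at $0$ and has a bounded second derivative. Thus $|\bar s'(t)|\le C|t|$. For $Z\sim N(0,1)$, the function $\mu(v)=\E\,\bar s(\sqrt vZ)$ is Lipschitz on $[0,\infty)$, since $\mu'(v)=\frac12\E\,\bar s''(\sqrt vZ)$. With $J=\{i:P_{ii}=0\}$, define
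\[
T_P=\sum_{i\in J}\big[s\{y_i-(Az)_i\}-\mu\{\Gamma(K_0)_{ii}\}\big].
\]
Write $y_i-(Az)_i=e_i+\Delta_i$, where $\Delta=g-Az$. Since $A=AP$, the vector $\Delta$ is independent of $(e_i)_{i\in J}$. By~\eqref{eq:tv}, at a cost of $\exp(-u^4)$ in probability we may take $\Delta\sim N_n\{0,\Gamma(K')\}$. Each random bound below fails with probability at most $2\exp(-u^4)$.

By~\eqref{eq:Sig}, $\|\Delta\|\le r:=5u^2\tau^{1/2}n^{(1-\zeta)/2}$. Put $\Phi(\Delta)=\sum_{i\in J}\bar s(\Delta_i)$. Since $|s(e_i+\Delta_i)-s(e_i)|\le C|\Delta_i|$, Hoeffding's inequality given $\Delta$ yields
\[
\Big|\sum_{i\in J}\{s(e_i+\Delta_i)-s(e_i)\}-\Phi(\Delta)\Big|\le Cu^2\|\Delta\|.
\]
Let $\pi$ be the projection onto the ball of radius $r$. Since $\|\nabla\Phi(v)\|\le C\|v\|$, the function $\Phi\circ\pi$ is $Cr$-Lipschitz. So $|\Phi(\pi\Delta)-\E\Phi(\pi\Delta)|\le Cu^2\tau^{1/2}r$. By Cauchy--Schwarz,
\[
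|\E\Phi(\pi\Delta)-\E\Phi(\Delta)|\le C\,\E\big[\|\Delta\|^2\mathbf 1\{\|\Delta\|>r\}\big]\le1 .
\]
Finally $\E\Phi(\Delta)=\sum_{i\in J}\mu\{\Gamma(K')_{ii}\}$. By~\eqref{eq:bias}, this differs from the centering in $T_P$ by at most $C\tau n^{1/2-\gamma}$. Together,
\[
\Big|T_P-\sum_{i\in J}s(e_i)\Big|\le Cu^4\tau n^{(1-\zeta)/2}.
\]
The two choices of $P$ give complementary sets $J$. Adding the two statistics, for each component of the score, proves~\eqref{eq:T} for small $\eta$.

\emph{Step 5: passage to the posterior.} Put $Q(\theta')=(\theta'-\theta_0)^\top T-\frac n2(\theta'-\theta_0)^\top\mathcal I(\theta'-\theta_0)$. Let $\mathcal G$ be the event
\[
\max_{\theta'\in B}\Big|\sum_i(\ell_{\theta'}-\ell_{\theta_0})(y_i-g_i)-Q(\theta')\Big|\le n^{-\zeta/4}.
\]
Under noise parameter $\theta_0$, Bernstein's inequality and~\eqref{eq:reg} give
\[
\Big\|\sum_i\partial_\theta s_{\theta_0}(e_i)+n\mathcal I\Big\|\le Cu^2\sqrt n,\qquad\sum_i\sup_\Theta\|\partial^3_\theta\ell_\theta(e_i)\|\le Cn,
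\]
except with probability $C\exp(-u^4)$. With~\eqref{eq:T}, Taylor's formula bounds the maximum in $\mathcal G$ by $un^{-\zeta/3}+Cu^4n^{-1/2}$. So $\mathcal G^c$ has probability at most $C\exp(-u^4)$ under both $P_{\theta_0,K_0}$ and $P_{\theta_0,K}$.

The first of these bounds says that $|\Lambda_n^0-Q|\le n^{-\zeta/4}$ on $B$ is likely. The second, with~\eqref{eq:tilt}, Lemma~\ref{lem:com} and Markov's inequality, gives
\[
P\{(\theta,K)\text{ is competitive and }\Pi_{\theta,K}(\mathcal G^c)>1/n\}\le n\exp(u-u^3).
\]
By the second part of Lemma~\ref{lem:com}, it is therefore likely that every competitive pair satisfies, for all $\theta'\in B$,
\begin{align*}
L_n(\theta',K)-L_n(\theta,K)&\ge Q(\theta')-Q(\theta)-2n^{-\zeta/4}-2/n\\
&\ge\Lambda_n^0(\theta')-\Lambda_n^0(\theta)-4n^{-\zeta/4}-2/n .
\end{align*}
Lemma~\ref{lem:red} now gives Theorem~\ref{thm:gen}.\qed

\section{Mat\'ern matrices: proofs of Propositions~\ref{prop:fixed} and~\ref{prop:nugget}}\label{s:matern}
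In this section, we prove the deterministic facts that are needed about Mat\'ern matrices. Constants are uniform over shapes in $\mathcal S$ and over all amplitudes. Let $\nu_-$ and $\nu_+$ be the extreme values of $\nu$ in $\mathcal S$, write $s=\nu+d/2$, and fix an integer $p\ge2\nu_++d$. Note that $S(\omega)\asymp m(1+|\omega|)^{-2s}$.

With $e_\omega=(\exp(\mathrm i\omega^\top x_i))_{i\le n}$ we have $K=\int S(\omega)e_\omega e_\omega^*\,d\omega$. For $F(x)=\int\hat F(\omega)\exp(\mathrm i\omega^\top x)\,d\omega$ put $\|F\|_S^2=\int|\hat F|^2/S$. Identify $F$ with its vector of values. Cauchy--Schwarz gives, for all $v\in\mathbb C^n$,
\begin{equation}\label{eq:cs}
|v^*F|^2\le\|F\|_S^2\,v^*Kv,\qquad\text{and hence}\qquad F^*(I+K)^{-1}F\le\|F\|_S^2 .
\end{equation}
For an integer $j\ge1$, divide $[0,1]^d$ into $j^d$ equal cubes. The \emph{core} of a cube is the concentric closed cube of half the side. Fix a smooth $\psi$ supported in $(0,1)^d$, with $0\le\psi\le1$ and $\psi=1$ on $[\frac14,\frac34]^d$. Let $\psi_k$ be its copy on the $k$th cube, and let $\Psi_j$ be the $n\times j^d$ matrix with entries $\psi_k(x_i)$.

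\begin{lemma}[Approximation at scale $1/j$]\label{lem:scale}
For any design:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item there is a space $V_j\subset\R^n$ of dimension at most $Cj^d$, not depending on $K$, whose complementary projection satisfies $\tr(P_j^\perp K)\le Cmnj^{-2\nu}$;
\item $K\succeq cmj^{-2\nu}\Psi_j\Psi_j^\top$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take the values of the piecewise polynomials of degree less than $p$. Taylor's formula gives $\|P_j^\perp e_\omega\|^2\le Cn\min(1,|\omega|/j)^{2p}$. Integrate this against $S$.

(b) Let $F=\sum_ka_k\psi_k$. Since $(1+|\omega|^2)^s\le j^{2s}(1+|\omega|^2/j^2)^p$ and the supports are disjoint, Plancherel's theorem gives
\[
\|F\|_S^2\le Cm^{-1}j^{2s}\sum_{|l|\le p}j^{-2|l|}\|\partial^lF\|_{L_2}^2\le Cm^{-1}j^{2\nu}\|a\|^2 .
\]
Take $a=\Psi_j^\top v$ in~\eqref{eq:cs}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
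Decreasing $\beta$ if necessary, we may assume that $\beta<s$ and that $\beta$ is not an integer. Extend $f$ to a compactly supported $C^\beta$ function on $\R^d$. Its Littlewood--Paley block at frequency $2^l$ is $O(2^{-l\beta})$ in both $L_\infty$ and $L_2$. So its smooth low-pass approximation $F$ at frequency $j$ satisfies $\|f-F\|_\infty\le Cj^{-\beta}$ and $\|F\|_S^2\le Cm^{-1}j^{2s-2\beta}$.

For $1\le mn\le n^C$ take $j=\lceil(mn)^{1/(2s)}\rceil$. By~\eqref{eq:cs}, $f^\top(I+K)^{-1}f\le Cnj^{-2\beta}$. By Lemma~\ref{lem:scale}(a) and Ky Fan's inequality, $\log|I+K|\le Cj^d\log n$. In case (i), choose $m$ so that $j\asymp n^{1/(2\beta+d)}$. The sum is then $O(n^{d/(2\beta+d)}\log n)$. In case (ii) it is $O(n^{d/(2s)}\log n+n^{1-\beta/s})$. All these exponents are below $\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nugget}(ii)]
Take $j^d\asymp n^{1-5\gamma}$. For small $\gamma$, Lemma~\ref{lem:scale}(a) and $\nu_->d/4$ give $\|P_j^\perp(K-K_0)P_j^\perp\|_1\le n^{1/2-2\gamma}$. So $E_K$ is within $n^{1/2-2\gamma}$, in trace norm, of a matrix of rank at most $k=2\dim V_j$. Its singular values after the first $k$ therefore sum to at most $n^{1/2-2\gamma}$. The first $k$ sum to at most $\sqrt k\|E_K\|_F\le Cn^{1/2-3\gamma/2}$.
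\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nugget}(i)]
Let $S$ and $S_0$ be the two spectral densities, and mark the parameters of $S_0$ by a subscript $0$. Put
\[
\bar S=S+S_0,\qquad G=\log(S/S_0),\qquad\varrho=(S-S_0)/\bar S=\tanh(G/2),\qquad\Omega=n^{1/(2s_0)} .
\]
For $R\in[\log n,\Omega]$, let $\delta=\delta(R)$ be the maximum of $|\varrho|$ on the annulus $R\le|\omega|\le2R$. Let $\lambda\ge c/n$ be the minimum of $\bar S$ there. Write $t=(1+|\omega|)/R$. Then $\bar S\ge c\lambda$ for $R/2\le|\omega|\le4R$, and
\begin{equation}\label{eq:env}
\bar S(\omega)\le C\lambda\max(t^{-p},t^{-d-2\nu_-})\qquad(\omega\in\R^d).
\end{equation}
All $o(1)$ terms below are uniform in $R$ and $K$.

\emph{Step 1: one annulus controls all frequencies.} We claim that
\begin{equation}\label{eq:extra}
|\varrho(\omega)|\le C\delta\,(1+|\log t|+t^{-2})\qquad(\omega\in\R^d).
\end{equation}
We also claim that $|\varrho|\ge\delta/2$, with constant sign, on a ball $\mathcal B$ of radius $cR$ centered in the annulus.

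Write $\log S(R\xi)=A-s\log(\epsilon+\xi^\top M\xi)$, where $A=\log m-2s\log R$ and $\epsilon=a/R^2$. Let $D$ be the Euclidean distance between $(A,s,M,\epsilon)$ and $(A_0,s_0,M_0,\epsilon_0)$. Along the segment between them, $\epsilon+\xi^\top M\xi\asymp t^2$. Differentiation along this segment gives $|G|\le CD(1+|\log t|+t^{-2})$ everywhere, and $\|\nabla_\xi G\|\le CD$ for $\frac12\le|\xi|\le4$. Since $\tanh(x/2)\asymp\min(x,1)$ for $x\ge0$, and $\tanh$ is concave there, both claims follow once we show that $\max_{1\le|\xi|\le2}|G|\ge cD$.

This is clear if $|A-A_0|$ exceeds a large constant. Otherwise subtract $A_0$ from both functions. The parameters then lie in a fixed compact convex set, with $\epsilon\in[0,1]$. It suffices to check that the map from $(A,s,M,\epsilon)$ to the function on $1\le|\xi|\le2$ is injective and has injective derivative. Identities between such functions extend analytically along rays. As $|\xi|\to\infty$, the expansion
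\[
A-s\log(\xi^\top M\xi)-s\epsilon/(\xi^\top M\xi)+O(|\xi|^{-4})
\]
determines $s$, then $M$ and $A$ because $\tr M=1$, and then $\epsilon$. A vanishing directional derivative means that
\[
\dot A-\dot s\log(\epsilon+\xi^\top M\xi)-s\,\frac{\dot\epsilon+\xi^\top\dot M\xi}{\epsilon+\xi^\top M\xi}\equiv0 .
\]
This forces $\dot s=0$ and $s\dot M=\dot AM$. Since $\tr\dot M=0$, we get $\dot A=0$, $\dot M=0$ and $\dot\epsilon=0$. The claims are proved.

\emph{Step 2: a lower bound on $\|E_K\|_F$.} We show that
\begin{equation}\label{eq:frob}
\delta(R)\le n^{o(1)}R^{-d/2}\|E_K\|_F .
\end{equation}
Suppose $\delta>0$. With the sign of $\varrho$ on $\mathcal B$, put $W=\{\pm(S-S_0)-\delta\bar S/4\}/(\delta\lambda)$. Then $W\ge c$ on $\mathcal B$. By~\eqref{eq:env} and~\eqref{eq:extra}, $|W|\le Cw(t)$, where $w(t)=\max(t^{-p-2},t^{-d-\nu_-})$.

Divide $[0,1]^d$ into cubes of side $b=1/\lfloor1/(h_n\log n)\rfloor$. By (A1), $b^{-d}\ge n^{1-o(1)}$ and $b\Omega\to0$. Fix interior nodes of the unit cube that are unisolvent for polynomials of degree less than $p$. Copy them to each small cube, and replace each node by an input within distance $h_n$. Since $h_n/b\to0$, interpolation at these inputs is uniformly stable. The piecewise polynomial interpolant $\mathcal J:\mathbb C^n\to L_2[0,1]^d$ therefore satisfies
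\[
\|\mathcal J\|^2\le Cb^d,\qquad\|\mathcal E_\omega\|_\infty\le C\min(1,b|\omega|)^p,\quad\text{where }\mathcal E_\omega(x)=\mathcal Je_\omega(x)-\exp(\mathrm i\omega^\top x).
\]
Let $\mathcal N$ be the set of points of $4\pi\mathbb Z^d$ in the ball concentric with $\mathcal B$ of half the radius. Then $|\mathcal N|\asymp R^d$. For $a\in\mathbb C^{\mathcal N}$ put
\[
F_a(x)=\psi(x)\sum_{k\in\mathcal N}a_k\exp(\mathrm ik^\top x),\qquad v=\mathcal J^*F_a .
\]
By orthogonality on $[\frac14,\frac34]^d$ and on $[0,1]^d$, we have $2^{-d}\|a\|^2\le\|F_a\|_{L_2}^2\le\|a\|^2$. In particular $\|v\|^2\le Cb^d\|a\|^2$. Decompose $v^*e_\omega=X_a(\omega)+Y_a(\omega)$, where
\[
X_a(\omega)=\int\overline{F_a(x)}\exp(\mathrm i\omega^\top x)\,dx,\qquad Y_a(\omega)=\int\overline{F_a(x)}\,\mathcal E_\omega(x)\,dx .
\]
Outside $\mathcal B$ we have $|\omega-k|\ge c(R+|\omega|)$ for all $k\in\mathcal N$. Since $\hat\psi$ decays faster than every power, $|X_a(\omega)|\le C_l\|a\|(R+|\omega|)^{-l}$ there, for every $l$. Hence $\int_{\mathcal B^c}(1+|W|)|X_a|^2=o(1)\|a\|^2$. Plancherel's theorem then gives $\int_{\mathcal B}|X_a|^2\ge c\|a\|^2$.

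By Bessel's inequality, the non-negative form $a\mapsto\int|W||Y_a|^2$ has trace at most
\[
\int|W|\,\|\mathcal E_\omega\|_\infty^2\,d\omega\le CR^d\int w(|\xi|)\min(1,b\Omega|\xi|)^{2p}\,d\xi=o(R^d),
\]
by dominated convergence. So this form is $o(1)\|a\|^2$ on a subspace of dimension at least $|\mathcal N|/2$. On that subspace,
\[
\int W|v^*e_\omega|^2\ge\frac12\int_{\mathcal B}W|X_a|^2-2\int_{\mathcal B^c}|W||X_a|^2-2\int|W||Y_a|^2\ge c\|a\|^2 .
\]
Thus $a\mapsto v$ is injective there, and
\[
\pm v^*(K-K_0)v\ge\tfrac14\delta\,v^*(K+K_0)v+c\delta\lambda b^{-d}\|v\|^2\ge\delta n^{-o(1)}\,v^*(I+K+K_0)v .
\]
By the Courant--Fischer theorem, $E_K$ has at least $cR^d$ eigenvalues of modulus at least $\delta n^{-o(1)}$. This gives~\eqref{eq:frob}.

\emph{Step 3: an upper bound on $\|E_K\|_1$.} Let $\chi$ be smooth, compactly supported and equal to one on $[0,1]^d$. Apply~\eqref{eq:cs}, with density $\bar S$, to $\chi(x)\exp(\mathrm i\omega^\top x)$. Since $\bar S(\omega)/\bar S(\omega+\omega')\le C(1+|\omega'|)^p$, we get $e_\omega^*(I+K+K_0)^{-1}e_\omega\le\min\{n,C/\bar S(\omega)\}$. Therefore
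\[
\|E_K\|_1\le\int|S-S_0|\,e_\omega^*(I+K+K_0)^{-1}e_\omega\,d\omega\le C\int|\varrho|\min(1,n\bar S)\,d\omega .
\]
We have $\Omega^d=n^{d/(2\nu_0+d)}$ with $\nu_0>0$. So we can choose $\gamma>0$ with $n^\gamma\le\Omega^{d/4}$ and $n^{3\gamma}\Omega^{d/2}\le n^{1/2}$. Suppose $\|E_K\|_F\le n^\gamma$.

Summing~\eqref{eq:frob} over dyadic annuli bounds the integral over $|\omega|\le\Omega$ by $C(\log n)^d+n^{\gamma+o(1)}\Omega^{d/2}$. At $R=\Omega$, \eqref{eq:frob} gives $\delta\le\frac12$. So $S\le3S_0$ on that annulus, and $\lambda\le C/n$. By~\eqref{eq:env} and~\eqref{eq:extra}, the integral over $|\omega|>\Omega$ is then at most $C\delta(\Omega)\Omega^d\le n^{\gamma+o(1)}\Omega^{d/2}$. Hence $\|E_K\|_1\le n^{1/2-\gamma}$.
\end{proof}

\section{The free amplitude: proof of Theorem~\ref{thm:main}}\label{s:main}
In this section, we first remove amplitudes that are too large, and then treat (A3) and (A3$'$) in turn.

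\emph{A lower bound on the likelihood.} Under (A3) we have~\eqref{eq:low}. Under (A3$'$) we may take $\gamma\le\frac14$, and we put $\rho=n^{1/2-\gamma}$. Let $Q$ be the law $N_n(0,K_*)$ tilted by $\exp(-\|g-f\|^2/2)$. A Gaussian integral gives
\[
2\,\mathrm{KL}\{Q\,\|\,N_n(0,K_*)\}+\E_Q\|g-f\|^2=\log|I+K_*|+f^\top(I+K_*)^{-1}f\le\rho .
\]
By Jensen's inequality and the boundedness of $\ell''_{\theta_0}$,
\[
L_n(\theta_0,K_*)\ge\log p^*(y)+\sum_i\ell'_{\theta_0}(\varepsilon_i)\,\E_Q(f_i-g_i)-C\rho .
\]
The variables $\ell'_{\theta_0}(\varepsilon_i)$ are bounded and centered. By Hoeffding's inequality, the sum is at least $-\rho$ except with probability $e^{-c\rho}$. So it is likely that
\begin{equation}\label{eq:evid}
L_n(\theta_0,K_*)\ge\log p^*(y)-C\rho\ge-Cn .
\end{equation}

\emph{A finite net.} By Lemma~\ref{lem:scale}(b), under $P_{\theta,K}$ we can write
\begin{equation}\label{eq:bump}
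g=g'+(cm)^{1/2}j^{-\nu}\Psi_jZ,\qquad Z\sim N_{j^d}(0,I)\text{ independent of }g'.
\end{equation}
Take $j=\lfloor1/(4h_n)\rfloor$. Then each core contains an input, and $j^d\ge n^{1-o(1)}$. Keep one factor $p_\theta(y_i-g_i)$ per core, bound the other factors by a constant, and integrate over $Z$. This gives $\exp\{L_n(\theta,K)\}\le C^n(Cj^\nu/\sqrt m)^{j^d}$. If $\log m>nj^{-d}\log^2n$, then $L_n(\theta,K)\le-\frac14n\log^2n$ for all $\theta$ and $y$. By~\eqref{eq:low} or~\eqref{eq:evid}, it is likely that removing these matrices leaves $\max(\Lambda_n,-u)$ unchanged.

We may thus assume $m\le\exp(n^{o(1)})$. The derivatives of $K_{ij}$ in the amplitude and the shape are $O(1+m)$, so (B1) holds. Fix a net $\K_n^*$ that contains $K_0$ or $K_*$.

\emph{A test based on medians.} Let $f^\circ$ be a non-random vector, and let $j$ satisfy $jh_n\to0$. Each core then contains at least $n^{1-o(1)}/j^d$ inputs. Let $\mathcal M(t)$ be the event that, in every core, the lower median of $y_i-f^\circ_i$ lies in $[-t,t]$. Given $g'$ and the noise in~\eqref{eq:bump}, the $k$th median is a constant plus $(cm)^{1/2}j^{-\nu}Z_k$. Hence
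\begin{equation}\label{eq:med}
P_{\theta,K}\{\mathcal M(t)\}\le(Ctj^\nu/\sqrt m)^{j^d}.
\end{equation}
On the other hand, by Hoeffding's inequality, the median of $k$ true noise variables lies outside $[-t,t]$ with probability at most $2\exp\{-ck\min(t^2,1)\}$.

\subsection*{Sample paths: assumption (A3)}
Take $f^\circ=0$ and $j=t=u$. It is likely that $\max_i|f_i|\le u/2$, so $\mathcal M(u)$ is likely. If $m>u^{2\nu_++4}$, then~\eqref{eq:med} is at most $(C/u)^{u^d}\le e^{-2u}$. By Lemma~\ref{lem:com} with $\lambda=u$, it is likely that no such matrix belongs to a competitive pair.

For $\gamma\le\min(\nu_-,1)$, every Mat\'ern matrix satisfies $K_{ii}\le Cm$ and $K_{ii}+K_{jj}-2K_{ij}\le Cm\|x_i-x_j\|^\gamma$, because $\int|\omega|^\gamma S\le Cm$. So the remaining matrices satisfy (B2) with constant $u^b$, where $b=\lceil2\nu_+\rceil+5$. They satisfy (B3) by Proposition~\ref{prop:nugget}(i). Section~\ref{s:gen} now gives~\eqref{eq:goal}, and Lemma~\ref{lem:red} gives the oracle property.

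\subsection*{Fixed functions: assumption (A3$'$)}
On the event~\eqref{eq:evid}, Lemma~\ref{lem:com} applies to competitive pairs with $\lambda=C\rho$. Put
\[
j=\lceil(u\rho)^{1/d}\rceil,\qquad N=j^d,\qquad r=u^5N .
\]
Then $\lambda\le N/2$, and $r\log n=o(n^{1/2-\gamma/2})$ for small $\eta$.

\emph{Step 1: competitive priors are nearly of low dimension.} Take $f^\circ=f$ and $t=u(N/n)^{1/2}$. Then $\mathcal M(t)$ is likely. If $mn>u^3j^{2\nu+d}$, then~\eqref{eq:med} is at most $(Cu^{-1/2})^N\le e^{-N}$. So it is likely that no such matrix belongs to a competitive pair.

Fix one of the remaining matrices $K$, and $\theta\in\Theta_n$. Let $V$ be spanned by $f$ and by the leading $\dim V_j+N$ eigenvectors of $K$. By Lemma~\ref{lem:scale}(a), the eigenvalues after the first $\dim V_j$ sum to at most $Cu^3N$. Each eigenvalue after a further $N$ is therefore at most $Cu^3$. Also $\tr K\le n^C$. Put $h=g-f$. By Gaussian concentration, except with prior probability $2e^{-N}$,
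\begin{equation}\label{eq:sieve}
\operatorname{dist}(h,V)\le u^2\sqrt N,\qquad\|h\|\le n^C .
\end{equation}
Let $\mathcal V$ be a $1$-net of the ball of radius $n^C$ in $V$, with $|\mathcal V|\le\exp(CN\log n)$. Each $h$ satisfying~\eqref{eq:sieve} is within $2(r/u)^{1/2}$ of some $v\in\mathcal V$.

\emph{Step 2: a sign test.} Let $a(v)$ be the vector $v$ with its entries clipped to $[-1,1]$. The function $F_\theta(x)=\E\operatorname{sign}(e_1+x)$ is Lipschitz, and $a_i(v)F_\theta(v_i)\ge c_1a_i(v)^2$, uniformly on $\Theta$. Let $\mathcal A$ be the event that
\[
\sum_ia_i(v)\operatorname{sign}(y_i-f_i)\le\tfrac12c_1\|a(v)\|^2\quad\text{for all }v\in\mathcal V\text{ with }\|a(v)\|^2\ge r .
\]
Under the truth the signs are independent and centered. So $\mathcal A$ fails with probability at most $|\mathcal V|e^{-cr}$, and $\mathcal A$ is likely.

Now work under $P_{\theta,K}$, given a value of $g$ that satisfies~\eqref{eq:sieve}. Let $v$ be its net point. If $\|a(v)\|^2\ge r$, the sum has mean
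\[
\sum_ia_i(v)F_\theta(h_i)\ge c_1\|a(v)\|^2-C\|a(v)\|\,\|h-v\|\ge\tfrac34c_1\|a(v)\|^2 .
\]
In that case $\mathcal A$ has conditional probability at most $e^{-cr}$. Otherwise $\|a(h)\|\le2\sqrt r$, that is, $\sum_i\min(h_i^2,1)\le4r$.

\emph{Step 3: passage to the posterior.} Consider the second case. For $\theta'\ne\theta$ put $\phi=(\ell_{\theta'}-\ell_\theta)/\|\theta'-\theta\|$. By~\eqref{eq:reg}, $\phi$ is even, $|\phi'(x)|\le C/(1+|x|)$ and $|\phi''|\le C$. Since $|h_i|\le n^C$ and $\E\phi'(e_i)=0$,
\begin{gather*}
|\phi(e_i+h_i)-\phi(e_i)|\le C\log(1+|h_i|)\le C\min(|h_i|,1)\log n,\\
|\E\{\phi(e_i+h_i)-\phi(e_i)\}|\le C\min(h_i^2,1)\log n .
\end{gather*}
By Hoeffding's inequality, the sum of these increments is at most $Cr\log n$ in modulus, except with probability $2e^{-r}$. Let $\mathcal G$ be the event that, for all $\theta'\in\Theta_n$,
\[
\Big|\sum_i(\ell_{\theta'}-\ell_\theta)(y_i-g_i)-\sum_i(\ell_{\theta'}-\ell_\theta)(y_i-f_i)\Big|\le n^{1/2-\gamma/2}\|\theta'-\theta\| .
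\]
Combining the cases gives $P_{\theta,K}(\mathcal A\cap\mathcal G^c)\le3e^{-N}$. By Lemma~\ref{lem:com} and Markov's inequality, it is likely that every competitive pair has $\Pi_{\theta,K}(\mathcal G^c)\le1/n$. The second part of that lemma then gives, for all $\theta'\in\Theta_n$,
\begin{equation}\label{eq:last}
L_n(\theta',K)-L_n(\theta,K)\ge\Lambda_n^0(\theta')-\Lambda_n^0(\theta)-n^{1/2-\gamma/2}\|\theta'-\theta\|-2/n .
\end{equation}
For $\theta'=\theta_0$ the left side is at most $u$. By~\eqref{eq:quad},
\[
cn\|\theta-\theta_0\|^2\le2u+1+\sqrt n\,\|\theta-\theta_0\| .
\]
So $n\|\theta-\theta_0\|^2\le Cu$, and $\theta\in B$. For $\theta'\in B$, the error in~\eqref{eq:last} is at most $2un^{-\gamma/2}+2/n$. This is~\eqref{eq:goal}, and Lemma~\ref{lem:red} completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
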